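\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\Um}{\mathcal{U}_M}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\into}{\int_\Omega}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

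\begin{document}

\begin{center}
{\Large\bf A short proof of the optimality conditions for a\\[2mm]
nonisothermal tumor growth model of Caginalp type}
\vskip4mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Cavalleri, Colli and Rocca derived first-order necessary optimality conditions for the
thermal control of a viscous or nonviscous Cahn--Hilliard tumor model with a regular
potential, in two or three dimensions. We give a short proof of their theorem, starting
from the known existence, uniqueness and boundedness of strong solutions. In an inner
product built on the enthalpy, all the couplings of the system are of lower order. One
G\r{a}rding inequality then gives the weak solvability of the linearised and adjoint
systems, the Lipschitz dependence of the state on the control, and the Fr\'echet
differentiability of the solution operator. Only one continuous derivative of the
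nonlinear terms is used.
\vskip3mm
\noindent{\bf Key words:} tumor growth, Caginalp system, optimal control,
G\r{a}rding inequality, adjoint system, necessary optimality conditions.
\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 49K20, 35K90, 35Q93, 35Q92.
\end{abstract}

\section{Introduction}

This paper concerns the optimal control of tumor growth by hyperthermia, in the setting
of Cavalleri, Colli and Rocca \cite{CCR25,CCR26}. The tissue occupies a bounded domain
$\Omega\subset\RR^d$, $d=2,3$, of class $C^2$ and with outer normal $\nu$, and is
observed up to a time $T>0$. The unknowns are
\begin{itemize}[nosep]
\item the relative temperature $\theta$;
\item the tumor phase variable $\phi$ and its chemical potential $\mu$;
\item the nutrient concentration $\sigma$.
\end{itemize}
Given a heat source $u$, they solve
\begin{subequations}\label{state}
\begin{align}
&\partial_t(\theta+\ell\phi)-\Delta\theta=u,\label{state-a}\\
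&\partial_t\phi-\Delta\mu=(\lambda_P\sigma-\lambda_A-\lambda_E\theta)\hh(\phi),
  \label{state-b}\\
&\mu=\tau\partial_t\phi-\Delta\phi+f(\phi)-\chi\sigma-\Lambda\theta,\label{state-c}\\
&\partial_t\sigma-\Delta(\sigma-\chi\phi)
  =-\lambda_C\sigma\hh(\phi)+\lambda_B(\sigma_B-\sigma)-\lambda_D\sigma\kk(\theta)
  \label{state-d}
\end{align}
\end{subequations}
in $Q:=\Omega\times(0,T)$, together with
\begin{equation}\label{bcic}
\partial_\nu\theta=\partial_\nu\phi=\partial_\nu\mu=\partial_\nu\sigma=0
\ \text{ on }\partial\Omega\times(0,T),\qquad
(\theta,\phi,\sigma)(0)=(\theta_0,\phi_0,\sigma_0).
\end{equation}
Here $f$ is the derivative of a regular potential, for instance $f(s)=s^3-s$. The
functions $\hh$ and $\kk$ modulate the reactions, $\chi$ measures chemotaxis and active
transport, and the viscosity $\tau\ge0$ is allowed to vanish.

\paragraph{The control problem.}
One minimises the cost
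\begin{equation}\label{cost}
\begin{split}
\cJ(\theta,\phi,u):={}&\frac{b_1}2\int_Q|\theta-\theta_Q|^2
 +\frac{b_2}2\into|\theta(T)-\theta_\Omega|^2\\
&+\frac{b_3}2\int_Q|\phi-\phi_Q|^2+\frac{b_4}2\into|\phi(T)-\phi_\Omega|^2
 +\frac{b_5}2\int_Q|u|^2
\end{split}
\end{equation}
subject to \eqref{state}--\eqref{bcic} and to
\[
u\in\Uad:=\{u\in L^\infty(Q):\ u_{\min}\le u\le u_{\max}\text{ a.e. in }Q\},
\]
where $u_{\min}\le u_{\max}$ are given in $L^\infty(Q)$. We fix $M$ so that $\Uad$ lies
in the ball $\Um:=\{u:\norm{u}_{L^\infty(Q)}<M\}$. The main theorem of \cite{CCR26}
(Theorem~7.3 there) says that every optimal control $u^*$ satisfies
\begin{equation}\label{VI}
\int_Q(z+b_5u^*)(u-u^*)\ge0\qquad\text{for all }u\in\Uad,
\end{equation}
where $z$ is the first component of the unique solution of the adjoint system
\eqref{adj}--\eqref{adj-final}. We prove this for every $\tau\ge0$, including the
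existence and uniqueness of the adjoint state. Our hypotheses, listed in
Section~\ref{sec:hyp}, are slightly weaker than those of \cite{CCR26}.

The proof in \cite{CCR26} goes through three separate series of energy estimates: for
the linearised system, for the system of second-order Taylor remainders, and for the
adjoint system. It also uses the continuous dependence estimate of \cite{CCR25} and two
Galerkin approximations. Here we eliminate $\mu$ and measure the temperature through the
enthalpy $\theta+\ell\phi$. The linear system with an \emph{arbitrary} matrix
$B\in L^\infty(0,T;L^4(\Omega))$ in place of the Jacobian of the nonlinear terms then
satisfies a G\r{a}rding inequality, whose proof takes a few lines
(Proposition~\ref{prop:garding}). We use it three times. If $B$ is the Jacobian at a
state, we get the linearised system. If $B$ is the mean of the Jacobian between two
states, we get the exact equation for their difference. Transposition gives the adjoint
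system. The remaining regularity of the adjoint state comes from scalar equations with
constant coefficients.

Two auxiliary regularity assertions of \cite{CCR26} play no role in \eqref{VI} and are
not reproved as stated there. We solve the linearised system only in a weak sense. Also,
for the second adjoint variable we prove $\Delta p\in L^2(0,T;H^1(\Omega))$, and we
deduce $p\in L^2(0,T;H^3(\Omega))$ only for a $C^{2,1}$ boundary
(Remark~\ref{rem:H3}).

\paragraph{Related literature.}
The model and its well-posedness are due to \cite{CCR25}. The control problem, the
adjoint system and the results reproved here are due to \cite{CCR26}. For the control of
isothermal tumor models see \cite{CGRS17,GLR18}, and for the conserved Caginalp system
without nutrient see \cite{CGMR18}. In \cite{CSS21,ST21}, differentiability for related
tumor models is obtained from the implicit function theorem instead of remainder
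estimates.

Our tools are classical, and the contribution is the formulation in which one inequality
serves the whole argument. We rely on J.-L.~Lions' theorem on parabolic variational
problems \cite{LM72,DL92}, whose use for a state equation and its adjoint goes back to
\cite{Lio71}. For a Hilbert triplet treatment of an adjoint Cahn--Hilliard problem see
\cite{CGS16}. The enthalpy is a standard unknown for Caginalp systems; it is used in
\cite{BCGM17} to write the conserved system as an abstract evolution equation. Averaging
the Jacobian between two solutions is Hadamard's device, which also underlies the
averaged adjoint method \cite{Stu15}. Finally, three computations have counterparts in
\cite{CCR26}: testing the Cahn--Hilliard pair by the phase variable and its Laplacian,
recovering $\mu$ from \eqref{mu}, and testing by $q$ in the last step of
Theorem~\ref{thm:adj}.

\paragraph{Plan of the paper.}
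Sections~\ref{sec:not}--\ref{sec:ocp} contain the quoted results, the hypotheses and the
existence of a minimiser. The G\r{a}rding inequality is proved in Section~\ref{sec:lin}.
It is applied to the solution operator in Section~\ref{sec:diff}, and to the adjoint
system and \eqref{VI} in Section~\ref{sec:first}.

\section{Notation and preliminaries}\label{sec:not}

We set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and
$W:=\{\psi\in H^2(\Omega):\partial_\nu\psi=0\}$. We abbreviate $L^k(\Omega)$ to $L^k$
and $L^k(0,T;X)$ to $L^k(X)$, and similarly for $H^1(X)$ and $C^0(X)$, the latter meaning
continuity on $[0,T]$. The same symbols serve for vectors and matrices. Constants $C$
depend only on the data, including $\tau$ and $M$.

The embedding $V\subset L^6$ is continuous, $V\subset L^4$ is compact, and
$\norm{\psi}_H+\norm{\Delta\psi}_H$ is an equivalent norm on $W$. Let
$\{e_j\}\subset W$ be an orthonormal basis of $H$ with $-\Delta e_j=\kappa_je_j$,
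$\kappa_j\ge0$. Its span is dense in $V$. A function $\psi\in H$ with coefficients
$\psi_j:=\into\psi e_j$ lies in $V$ if and only if $\sum_j\kappa_j\psi_j^2$ is finite,
and this sum then equals $\norm{\nabla\psi}_H^2$.

For a triplet $\cV\subset\cH\subset\cV^*$ of separable Hilbert spaces, put
$\cZ:=H^1(\cV^*)\cap L^2(\cV)$. Then $\cZ$ is continuously embedded in $C^0(\cH)$, and
\begin{equation}\label{parts}
\ddt(w,v)_\cH=\langle\partial_tw,v\rangle+\langle\partial_tv,w\rangle
\qquad\text{for }w,v\in\cZ.
\end{equation}
For these facts and the next theorem, see \cite[Chapter~XVIII]{DL92} or
\cite[Chapter~3]{LM72}.

\begin{thm}[Lions]\label{thm:lions}
Let $b(t;\cdot,\cdot)$ be bilinear forms on $\cV$, measurable in $t$. Suppose that, for
some $\alpha,c>0$, almost every $t$ and all $w,v\in\cV$,
\begin{equation}\label{garding}
|b(t;w,v)|\le c\norm{w}_\cV\norm{v}_\cV,\qquad
b(t;w,w)\ge\alpha\norm{w}_\cV^2-c\norm{w}_\cH^2.
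\end{equation}
Given $F\in L^2(\cV^*)$ and $w_0\in\cH$, there is exactly one $w\in L^2(\cV)$ such that,
for every $v\in\cV$, the function $(w,v)_\cH$ belongs to $H^1(0,T)$ and
\[
\ddt(w,v)_\cH+b(t;w,v)=\langle F,v\rangle,\qquad (w,v)_\cH\big|_{t=0}=(w_0,v)_\cH.
\]
Moreover $w\in\cZ$ and $\norm{w}_\cZ\le c'(\norm{F}_{L^2(\cV^*)}+\norm{w_0}_\cH)$, where
$c'$ depends only on $\alpha$, $c$, $T$ and the triplet.
\end{thm}

We also use the standard regularity of the Neumann heat equation, which is the case
$\cV=V$, $\cH=H$, $b(t;w,v)=\into\nabla w\cdot\nabla v$:
\begin{equation}\label{heat}
F\in L^2(Q),\ w_0\in V\quad\Longrightarrow\quad w\in H^1(H)\cap C^0(V)\cap L^2(W).
\end{equation}

\section{Hypotheses}\label{sec:hyp}

The following conditions are assumed in the rest of the paper.
\begin{enumerate}[label=(H\arabic*),itemsep=0pt]
\item $\ell,\Lambda,\chi>0$ and
$\tau,\lambda_P,\lambda_A,\lambda_E,\lambda_C,\lambda_B,\lambda_D\ge0$ are constants.
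\item $\sigma_B\in L^2(Q)$.
\item $\hh,\kk\in C^1(\RR)$ are nonnegative, bounded and Lipschitz continuous.
\item $f=\widehat\beta'+\widehat\pi'$ with $\widehat\beta,\widehat\pi\in C^2(\RR)$, where
$\widehat\beta$ is convex and nonnegative,
$|\widehat\beta'|\le C_\beta(\widehat\beta+1)$ for a constant $C_\beta$, and
$\widehat\pi''$ is bounded.
\item $\theta_0\in V\cap L^\infty(\Omega)$, $\phi_0\in W\cap H^3(\Omega)$ and
$\sigma_0\in V$.
\item $b_1,\dots,b_4\ge0$, $b_5>0$, $\theta_Q,\phi_Q\in L^2(Q)$ and
$\theta_\Omega,\phi_\Omega\in V$.
\end{enumerate}

\begin{remark}
These are the hypotheses of \cite{CCR26}, except that $\hh,\kk\in C^2(\RR)$ is required
there. The proofs in \cite[Sections~5 and~6]{CCR26} also use $f''$, whereas (H4) only
gives $f\in C^1(\RR)$. No second derivative of $f$, $\hh$ or $\kk$ occurs below.
\end{remark}

\section{The optimal control problem}\label{sec:ocp}

The next theorem makes the control problem meaningful. It is the only result on the
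model that we quote; see \cite[Theorems~3.5, 3.6, 3.8 and Remark~3.2]{CCR25}.

\begin{thm}\label{thm:state}
For each $u\in\Um$, problem \eqref{state}--\eqref{bcic} has a unique strong solution with
\begin{gather*}
\theta,\sigma\in H^1(H)\cap L^\infty(V)\cap L^2(W),\qquad \theta\in L^\infty(Q),\\
\phi\in W^{1,\infty}(V^*)\cap H^1(V)\cap L^\infty(W),\qquad
\mu\in L^\infty(V)\cap L^2(W).
\end{gather*}
Its norms in these spaces are bounded independently of $u\in\Um$.
\end{thm}

We write $\cS(u):=(\theta,\phi,\mu,\sigma)$, $y:=(\theta,\phi,\sigma)$ and
$J(u):=\cJ(\theta,\phi,u)$. By standard embeddings, $y\in C^0(V)$ and
\begin{equation}\label{bounds}
\norm{\theta(t)}_{L^\infty}+\norm{\phi(t)}_{L^\infty}+\norm{\sigma(t)}_{L^6}\le C
\qquad\text{for all }t\in[0,T],\ u\in\Um.
\end{equation}
We collect the terms of order zero in the $C^1$ map $N:\RR^3\to\RR^3$,
\begin{equation}\label{N}
N(\theta,\phi,\sigma):=
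\begin{pmatrix}
(\lambda_P\sigma-\lambda_A-\lambda_E\theta)\hh(\phi)\\
\Lambda\theta-f(\phi)+\chi\sigma\\
-\sigma\bigl(\lambda_C\hh(\phi)+\lambda_B+\lambda_D\kk(\theta)\bigr)
\end{pmatrix}.
\end{equation}
For $\theta$ and $\phi$ in the bounded range given by \eqref{bounds}, $N$ and its
Jacobian satisfy
\begin{equation}\label{growth}
|N(\theta,\phi,\sigma)|+|DN(\theta,\phi,\sigma)|\le C(1+|\sigma|).
\end{equation}
For completeness we recall why a minimiser exists. The argument is that of
\cite[Theorem~4.2]{CCR26}, and nothing later depends on it.

\begin{thm}
The functional $J$ attains its minimum on $\Uad$.
\end{thm}

\begin{proof}
Along a subsequence, a minimising sequence $u_n$ converges weakly in $L^2(Q)$ to some
$u^*\in\Uad$, and the states converge weakly-$*$ in the spaces of
Theorem~\ref{thm:state}. As $y_n$ is bounded in $H^1(Q)$, we may assume that it tends to
its limit $y^*$ in $L^2(Q)$ and a.e. Then $N(y_n)\to N(y^*)$ in $L^2(Q)$ by
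\eqref{growth}. All other terms are linear, so the limit state is $\cS(u^*)$. Finally,
$\cJ$ is convex and continuous on $H^1(H)\times H^1(H)\times L^2(Q)$, whence
$J(u^*)\le\liminf J(u_n)$.
\end{proof}

\section{The linearised system}\label{sec:lin}

From now on we take
\[
\cV:=V\times W\times V,\qquad
\cH:=\begin{cases}H\times V\times H&\text{if }\tau>0,\\
H\times H\times H&\text{if }\tau=0.\end{cases}
\]
We write the first and second arguments of a bilinear form as
\begin{equation}\label{convention}
w=(\zeta,\xi,\rho),\qquad v=(z-\ell p,\,p,\,r).
\end{equation}
Thus $z$ is the enthalpy of $v$. For $v\in\cV$ we put $q:=-\Delta p$ and $Ev:=(p,q,r)$,
so that $E:\cV\to L^2$ is bounded. Define
\begin{align}
(w,v)_\cH&:=\into\bigl[(\zeta+\ell\xi)z+\xi p+\tau\nabla\xi\cdot\nabla p+\rho r\bigr],
\label{inner}\\
a(w,v)&:=\into\bigl[\nabla\zeta\cdot\nabla z-(q-\chi r)\Delta\xi
 +\nabla\rho\cdot\nabla r\bigr].\label{form}
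\end{align}
The form \eqref{inner} is symmetric, and the norms
\begin{align*}
\norm{w}_\cH^2&=\norm{\zeta+\ell\xi}_H^2+\norm{\xi}_H^2+\tau\norm{\nabla\xi}_H^2
 +\norm{\rho}_H^2,\\
\norm{w}_\cV^2&:=\norm{w}_\cH^2+\norm{\nabla(\zeta+\ell\xi)}_H^2+\norm{\Delta\xi}_H^2
 +\norm{\nabla\rho}_H^2
\end{align*}
are equivalent to the product norms. We identify $\cH$ with its dual through
\eqref{inner}. This gives a Hilbert triplet, and we set $\cZ_0:=\{w\in\cZ:w(0)=0\}$.

Test the four equations \eqref{state} by $z,p,q,r$, in this order. Since
$-\into p\,\Delta\mu=\into\mu q$, the third identity eliminates $\mu$ from the second.
Adding up, we see that $y\in\cZ$ satisfies
\begin{equation}\label{weak}
\ddt(y,v)_\cH+a(y,v)=\into\bigl[N(y)\cdot Ev+uz+\lambda_B\sigma_Br\bigr]
\qquad\text{for all }v\in\cV.
\end{equation}
The chemical potential is recovered by inserting \eqref{state-b} into \eqref{state-c}:
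\begin{equation}\label{mu}
\mu=(I-\tau\Delta)^{-1}\bigl(\tau N_1(y)-N_2(y)-\Delta\phi\bigr).
\end{equation}
Here $(I-\tau\Delta)^{-1}$ is the Neumann resolvent, which is bounded on $H$ and is the
identity if $\tau=0$.

\begin{prop}\label{prop:garding}
Let $B$ be a $3\times3$ matrix field with $\norm{B}_{L^\infty(L^4)}\le K$. Then the form
\[
a_B(t;w,v):=a(w,v)-\into B(t)w\cdot Ev
\]
satisfies \eqref{garding} with $\alpha=1/2$ and with $c$ depending only on $K$ and the
data. Consequently, the operator
\[
\cL_B:\cZ_0\to L^2(\cV^*),\qquad
\langle\cL_Bw,v\rangle:=\langle\partial_tw,v\rangle+a_B(t;w,v),
\]
is an isomorphism, and $\norm{\cL_B^{-1}}\le C_K$.
\end{prop}

\begin{proof}
By H\"older's inequality, $|\into Bw\cdot Ev|\le CK\norm{w}_{L^4}\norm{v}_\cV$, so $a_B$
is bounded. For $v=w$ we have $z=\zeta+\ell\xi$, $q=-\Delta\xi$ and $r=\rho$. Writing
$\nabla\zeta=\nabla z-\ell\nabla\xi$ and integrating by parts, we get
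\[
a(w,w)=\norm{w}_\cV^2-\norm{w}_\cH^2+\into(\ell z+\chi\rho)\Delta\xi.
\]
Hence
\[
a_B(t;w,w)\ge\norm{w}_\cV^2-\norm{w}_\cH^2-C(1+K)\norm{w}_{L^4}\norm{w}_\cV.
\]
Since $V\subset L^4$ is compact,
$\norm{w}_{L^4}\le\varepsilon\norm{w}_\cV+C_\varepsilon\norm{w}_\cH$ for every
$\varepsilon>0$. A small $\varepsilon$ and Young's inequality give \eqref{garding}. The
last assertion is Theorem~\ref{thm:lions}.
\end{proof}

Fix $u\in\Um$ with state $y$, and put $B_0:=DN(y)$. By \eqref{bounds} and
\eqref{growth}, $B_0\in L^\infty(L^6)$. For $h\in L^2(Q)$, the linearised system for
$w=(\zeta,\xi,\rho)$ and $\eta$ is
\begin{align*}
\partial_t(\zeta+\ell\xi)-\Delta\zeta&=h,&
\partial_t\xi-\Delta\eta&=(B_0w)_1,\\
\tau\partial_t\xi-\Delta\xi-(B_0w)_2&=\eta,&
\partial_t\rho-\Delta(\rho-\chi\xi)&=(B_0w)_3,
\end{align*}
with homogeneous Neumann conditions and $w(0)=0$. Note that $((h,0,0),v)_\cH=\into hz$.
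The computations that led to \eqref{weak} and \eqref{mu} therefore give the weak
formulation
\begin{equation}\label{lin}
w\in\cZ_0,\qquad\cL_{B_0}w=(h,0,0),\qquad
\eta=(I-\tau\Delta)^{-1}\bigl(\tau(B_0w)_1-(B_0w)_2-\Delta\xi\bigr).
\end{equation}
They apply in particular to solutions in the sense of \cite[Proposition~5.1]{CCR26}. By
Proposition~\ref{prop:garding}, problem \eqref{lin} has a unique solution, and
$h\mapsto(w,\eta)$ is linear and bounded from $L^2(Q)$ to $\cZ\times L^2(Q)$.

\section{The Fr\'echet differentiability of the solution operator}\label{sec:diff}

As in \cite{CCR26}, we regard $\cS$ as a map into
\[
\cY:=[C^0(H)\cap L^2(V)]\times[C^0(H)\cap L^2(W)]\times L^2(Q)
\times[C^0(H)\cap L^2(V)].
\]
Observe that $\norm{(\zeta,\xi,\eta,\rho)}_\cY\le C(\norm{w}_\cZ+\norm{\eta}_{L^2(Q)})$.

\begin{thm}\label{thm:diff}
Let $u\in\Um$, and let $(\zeta,\xi,\eta,\rho)$ solve \eqref{lin}. Then
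\[
\norm{\cS(u+h)-\cS(u)-(\zeta,\xi,\eta,\rho)}_\cY=o\bigl(\norm{h}_{L^2(Q)}\bigr)
\]
as $\norm{h}_{L^2(Q)}\to0$ with $u+h\in\Um$. In particular,
$\cS:\Um\subset L^\infty(Q)\to\cY$ is Fr\'echet differentiable.
\end{thm}

\begin{proof}
Let $y^h$ correspond to the control $u+h$, and set
\[
B_h:=\int_0^1DN\bigl(y+s(y^h-y)\bigr)\,\mathrm{d}s,
\qquad\text{so that}\qquad N(y^h)-N(y)=B_h(y^h-y).
\]
By \eqref{bounds} and \eqref{growth}, $\norm{B_h(t)}_{L^6}\le C$ for all $t$ and $h$.
Subtracting the equations \eqref{weak} for $y^h$ and $y$ gives the exact identity
$\cL_{B_h}(y^h-y)=(h,0,0)$. Proposition~\ref{prop:garding} yields
\begin{equation}\label{lip}
\norm{y^h-y}_\cZ\le C\norm{h}_{L^2(Q)}.
\end{equation}

Next, $\omega(h):=\sup_t\norm{B_h(t)-B_0(t)}_{L^4}$ tends to $0$ with
$\norm{h}_{L^2(Q)}$. Otherwise there are $h_n\to0$ in $L^2(Q)$ and $t_n\to t$ such that
$B_{h_n}(t_n)-B_0(t_n)$ stays away from $0$ in $L^4$. By \eqref{lip} and
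$\cZ\subset C^0(\cH)$, both $y^{h_n}(t_n)$ and $y(t_n)$ tend to $y(t)$ in $L^2$, hence
a.e.\ along a subsequence. Since $DN$ is continuous, $B_{h_n}(t_n)-B_0(t_n)\to0$ a.e.
Being bounded in $L^6$, this subsequence tends to $0$ in $L^4$ by Vitali's theorem, a
contradiction.

Put $R:=(B_h-B_0)(y^h-y)$. By H\"older's inequality and \eqref{lip},
$\norm{R}_{L^2(Q)}\le C\omega(h)\norm{h}_{L^2(Q)}$. Moreover
\[
\langle\cL_{B_0}(y^h-y-w),v\rangle=\into R\cdot Ev\qquad\text{for all }v\in\cV,
\]
so Proposition~\ref{prop:garding} gives
$\norm{y^h-y-w}_\cZ\le C\omega(h)\norm{h}_{L^2(Q)}$. The same bound follows for the
$L^2(Q)$ norm of $N(y^h)-N(y)-B_0w=R+B_0(y^h-y-w)$. By \eqref{mu} and \eqref{lin}, it
then holds for the $L^2(Q)$ norm of $\mu^h-\mu-\eta$ as well.
\end{proof}

\section{First-order necessary conditions of optimality}\label{sec:first}

Fix $u^*\in\Uad$ with state $(\theta^*,\phi^*,\mu^*,\sigma^*)$. From now on
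$B_0=DN(\theta^*,\phi^*,\sigma^*)$. Set
\begin{align*}
g_\theta&:=b_1(\theta^*-\theta_Q)\in L^2(Q),&
\gamma_\theta&:=b_2(\theta^*(T)-\theta_\Omega)\in V,\\
g_\phi&:=b_3(\phi^*-\phi_Q)\in L^2(Q),&
\gamma_\phi&:=b_4(\phi^*(T)-\phi_\Omega)\in V.
\end{align*}
The cost \eqref{cost} is quadratic and continuous on $C^0(H)\times C^0(H)\times L^2(Q)$.
By Theorem~\ref{thm:diff} and the chain rule, for $h\in L^\infty(Q)$,
\begin{equation}\label{DJ}
DJ(u^*)[h]=\int_Q(g_\theta\zeta+g_\phi\xi)
+\into\bigl(\gamma_\theta\zeta(T)+\gamma_\phi\xi(T)\bigr)+b_5\int_Qu^*h,
\end{equation}
where $(\zeta,\xi,\rho)=\cL_{B_0}^{-1}(h,0,0)$.

\subsection{The adjoint system}

The adjoint system of \cite{CCR26} is
\begin{subequations}\label{adj}
\begin{align}
-\partial_tz-\Delta z&=m_1,\label{adj-a}\\
-\partial_t(p+\tau q+\ell z)-\Delta(q-\chi r)&=m_2,\label{adj-b}\\
-\Delta p&=q,\label{adj-c}\\
-\partial_tr-\Delta r&=m_3,\label{adj-d}
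\end{align}
\end{subequations}
with homogeneous Neumann conditions for $z,p,q,r$ and the final conditions
\begin{equation}\label{adj-final}
z(T)=\gamma_\theta,\qquad(p+\tau q)(T)=\gamma_\phi-\ell\gamma_\theta,\qquad r(T)=0.
\end{equation}
Its right-hand sides are the components of
$m:=B_0^\top(p,q,r)+(g_\theta,g_\phi,0)$, namely
\begin{align*}
m_1&=-\lambda_E\hh(\phi^*)p+\Lambda q-\lambda_D\sigma^*\kk'(\theta^*)r+g_\theta,\\
m_2&=(\lambda_P\sigma^*-\lambda_A-\lambda_E\theta^*)\hh'(\phi^*)p-f'(\phi^*)q
 -\lambda_C\sigma^*\hh'(\phi^*)r+g_\phi,\\
m_3&=\lambda_P\hh(\phi^*)p+\chi q
 -\bigl(\lambda_C\hh(\phi^*)+\lambda_B+\lambda_D\kk(\theta^*)\bigr)r.
\end{align*}
Equations and boundary conditions are meant in the variational sense: \eqref{adj} holds
in $V^*$ for almost every $t$, where $-\Delta:V\to V^*$ is the Neumann Laplacian.

\begin{thm}\label{thm:adj}
Assume {\rm(H1)--(H6)}. For every $u^*\in\Uad$, problem \eqref{adj}--\eqref{adj-final}
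has a unique solution such that
\begin{gather*}
z,r\in H^1(H)\cap C^0(V)\cap L^2(W),\qquad p\in L^\infty(V)\cap L^2(W),\\
q\in L^2(V),\qquad p+\tau q\in H^1(V^*)\cap C^0(H).
\end{gather*}
\end{thm}

\begin{proof}
\textbf{The transposed problem.}
Conditions \eqref{garding} are unaffected by exchanging the two arguments of the form
and by reversing time. By Proposition~\ref{prop:garding} and Theorem~\ref{thm:lions},
there is thus a unique $v=(z-\ell p,p,r)\in L^2(\cV)$ such that
\begin{equation}\label{transposed}
\begin{split}
-\ddt(w,v)_\cH+a_{B_0}(t;w,v)&=\into(g_\theta\zeta+g_\phi\xi),\\
(w,v)_\cH\big|_{t=T}&=\into(\gamma_\theta\zeta+\gamma_\phi\xi)
\end{split}
\end{equation}
for all $w=(\zeta,\xi,\rho)\in\cV$, and $v\in\cZ$. The final datum is admissible because
the last integral is a bounded functional of $w\in\cH$. With $q=-\Delta p$ we have
\[
(w,v)_\cH=\into\bigl[\zeta z+\xi(p+\tau q+\ell z)+\rho r\bigr].
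\]
Take $w$ with one nonzero component at a time. Then \eqref{transposed} is seen to be
equivalent to \eqref{adj-a}, \eqref{adj-d} and
\begin{equation}\label{veryweak}
-\ddt\into(p+\tau q+\ell z)\xi-\into(q-\chi r)\Delta\xi=\into m_2\xi
\qquad\text{for all }\xi\in W,
\end{equation}
together with \eqref{adj-final} tested by the same functions. Now \eqref{veryweak} is
\eqref{adj-b} with test functions restricted to $W$. So every solution in the stated
class solves \eqref{transposed}, which proves uniqueness. It remains to show that the
solution of \eqref{transposed} lies in that class and satisfies \eqref{adj-b}.

\smallskip\noindent\textbf{Regularity of $z$ and $r$.}
In $m$, the coefficients of $q\in L^2(Q)$ are bounded, and those of $p,r\in L^2(L^4)$
belong to $L^\infty(L^4)$. Hence $m\in L^2(Q)$, and \eqref{heat} applies, backward in
time, to \eqref{adj-a} and \eqref{adj-d}.

\smallskip\noindent\textbf{Regularity of $p$ and $q$.}
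We now know that $G:=m_2+\ell\partial_tz-\chi\Delta r\in L^2(Q)$. Put
$\Gamma:=\gamma_\phi-\ell\gamma_\theta\in V$. The choice $\xi=e_j$ in \eqref{veryweak}
gives, for the coefficients in the basis $\{e_j\}$,
\[
-(1+\tau\kappa_j)p_j'+\kappa_jq_j=G_j,\qquad q_j=\kappa_jp_j,\qquad
(1+\tau\kappa_j)p_j(T)=\Gamma_j.
\]
Multiply the first equation by $2q_j$ and integrate over $(t,T)$:
\[
(1+\tau\kappa_j)\kappa_jp_j(t)^2+2\int_t^T\kappa_jq_j^2
=\frac{\kappa_j\Gamma_j^2}{1+\tau\kappa_j}+2\int_t^TG_jq_j.
\]
The sum over $j$ of the right-hand sides is at most
$\norm{\nabla\Gamma}_H^2+2\norm{G}_{L^2(Q)}\norm{q}_{L^2(Q)}$, which is finite. Since
$p\in C^0(H)$, we obtain $p\in L^\infty(V)$ and $q\in L^2(V)$. We may therefore
integrate by parts in \eqref{veryweak} and extend it by density to $\xi\in V$. This
gives \eqref{adj-b} and $p+\tau q\in H^1(V^*)\cap L^2(V)\subset C^0(H)$. In particular,
\eqref{adj-final} holds in $H$.
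\end{proof}

\begin{remark}\label{rem:H3}
In \cite[Theorem~7.2]{CCR26} the property $p\in L^2(H^3(\Omega))$ is also listed. It is
deduced there from $-\Delta p=q\in L^2(V)$ by elliptic regularity. The same deduction
applies here whenever the Neumann problem has $H^3$ regularity, for instance if
$\partial\Omega$ is of class $C^{2,1}$ \cite[Theorem~2.5.1.1]{Gri85}. We do not assert
it for a boundary that is only $C^2$. Since our uniqueness proof does not use this
property, the adjoint state of \cite{CCR26} is in any case the one of
Theorem~\ref{thm:adj}.
\end{remark}

\subsection{Conclusions}

\begin{thm}[First-order necessary conditions]\label{thm:main}
Assume {\rm(H1)--(H6)}, with any $\tau\ge0$. Let $u^*\in\Uad$ be an optimal control, and
let $(z,p,q,r)$ be the corresponding solution of \eqref{adj}--\eqref{adj-final}. Then
\[
\int_Q(z+b_5u^*)(u-u^*)\ge0\qquad\text{for all }u\in\Uad.
\]
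\end{thm}

\begin{proof}
Let $h:=u-u^*$ and $w=(\zeta,\xi,\rho):=\cL_{B_0}^{-1}(h,0,0)$, and let $v\in\cZ$ solve
\eqref{transposed}. For almost every $t$,
\[
\langle\partial_tw,v\rangle=\into hz-a_{B_0}(t;w,v),\qquad
\langle\partial_tv,w\rangle=a_{B_0}(t;w,v)-\into(g_\theta\zeta+g_\phi\xi).
\]
Add these identities and integrate in time, using \eqref{parts} and $w(0)=0$:
\[
\into\bigl(\gamma_\theta\zeta(T)+\gamma_\phi\xi(T)\bigr)=(w(T),v(T))_\cH
=\int_Q(hz-g_\theta\zeta-g_\phi\xi).
\]
Thus \eqref{DJ} becomes $DJ(u^*)[h]=\int_Q(z+b_5u^*)h$. This number is nonnegative,
because $u^*+sh\in\Uad$ for $s\in[0,1]$ and $s\mapsto J(u^*+sh)$ is minimal at $s=0$.
\end{proof}

\begin{remark}
As observed in \cite{CCR26}, the inequality identifies $u^*$ as the projection of
$-z/b_5$ onto $\Uad$ in $L^2(Q)$. Explicitly,
$u^*=\max\{u_{\min},\min\{u_{\max},-z/b_5\}\}$ a.e.\ in $Q$.
\end{remark}

\end{document}
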